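\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\calC}{\mathcal{C}}
\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{Strategic arrivals to a Markovian queue with heterogeneous beliefs: disjoint arrival intervals and multiple equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Poisson population of customers who time their arrival to a single-server queue so as to wait as little as possible. All of them believe that service times are exponential, but they disagree about the rate. For two beliefs, Ravner and Sakuma determined which types arrive at the opening in equilibrium and conjectured that the types never arrive together afterwards. We prove this for any finite number of distinct beliefs. In every equilibrium that is symmetric within types, the arrivals after the opening fill finitely many intervals that meet only at their endpoints. Each interval is used by a single type, with an analytic density. The proof shows that an arrival rate which keeps the expected queue length constant, starting from a queue with Poisson tails, determines the service rate. We also prove that an equilibrium always exists, and that it is unique if the most optimistic type arrives at the opening with positive probability. Uniqueness fails in general: there are games with two types and at least three equilibria.
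\end{abstract}

\section{Introduction}\label{sec:intro}

Customers of a facility with fixed opening hours must decide when to show up. The best choice depends on what the others do and on how fast the server works, and the customers need not agree on the latter. Ravner and Sakuma \cite{RS} modeled this situation as a game between pessimists, who believe that the exponential service rate is $\mu_a$, and optimists, who believe that it is $\mu_b>\mu_a$. Their Theorem~1 states that an equilibrium has one of two forms. Either all pessimists and some optimists arrive at the opening, or only pessimists do. In the second case the theorem places the later arrivals on two unspecified sets of times, which may overlap. Their Conjecture~1 is that the two types never arrive simultaneously after the opening.

The conjecture is delicate for the following reason. While a type is arriving, the total arrival rate must equal the departure rate of the queue that this type believes in. One therefore has to show that two queues with different service rates cannot both be in balance with a common input. But two stationary M/M/1 queues with the same arrival rate are in balance. A proof must use some property that separates the queues of the game from stationary ones. We use the fact that their lengths are bounded by a Poisson random variable.

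\vspace{2mm}
\noindent{\bf Main contributions.}
Our results concern a Poisson population, a finite acceptance period, finitely many distinct exponential beliefs, and equilibria that are symmetric within types.
\begin{itemize}
\item \textit{Disjoint arrival intervals:} In every equilibrium the types take turns after the opening, and there are finitely many turns (Theorem~\ref{thm:main}). This strengthens Theorem~1 of \cite{RS} and proves the conjecture, for any number of types. The closed supports of two strategies can still share the endpoints of these intervals (Remark~\ref{rem:conj}).
\item \textit{Exact relaxation rate:} For a queue whose arrival rate equals its departure rate, and whose initial length has all exponential moments, we find the exact exponential speed at which that rate converges (Lemma~\ref{lem:rate}). The limit and the speed together identify the service rate. This is the key step of the proof.
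\item \textit{Existence:} The continuous-time game has an equilibrium for all parameters. If the most optimistic type has an atom at the opening, there is no other equilibrium (Theorem~\ref{thm:exist}).
\item \textit{Multiplicity and order of arrival:} Some games with two types have at least three equilibria. Moreover, pessimists may arrive between two groups of optimists (Theorem~\ref{thm:multi}). It was suggested in \cite{RS} that single-class uniqueness arguments would apply once the conjecture was known. We find that the equilibrium costs do determine the strategies, but the costs themselves need not be unique.
\end{itemize}

\vspace{2mm}
\noindent{\bf Background and related literature.}
The arrival game with identical customers is due to Glazer and Hassin \cite{GH}. Hassin and Kleiner \cite{HK} treated the version without early arrivals, in which the equilibrium consists of an atom, a gap and a density. Juneja and Shimkin \cite{JS} proved existence and uniqueness for identical customers with waiting and tardiness costs. The survey of Haviv and Ravner \cite[Section~5.2]{HR} notes the lack of such results for stochastic queues with several classes. Heterogeneous customers have mostly been studied in fluid models; recent examples are \cite{BJ} and \cite{BBR}. For heterogeneous beliefs, \cite{RS} proves disjointness for non-degenerate fluid equilibria, finds multiple fluid equilibria when some type expects no delay, and gives an existence result in discrete time.

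A queue whose arrival rate equals its departure rate also arises as the mean-field limit of the zero-range process and of a model of money exchange. Graham \cite{G} showed that, started with $c$ customers, it approaches the geometric distribution in relative entropy at an exponential rate of order at least $c^{-2}$. Cao and Jabin \cite{CJ} give an entropy analysis for general initial data. Our application needs matching upper and lower bounds, which we obtain from a killed random walk. The lower bound uses a classical transform argument for time-dependent queues, as in Reich \cite{R}. To exclude infinitely many turns we compare one-sided Taylor expansions. That idea comes from the study of switchings of piecewise analytic vector fields; see Sussmann \cite{S} and Shen \cite{Sh}.

\vspace{2mm}
\noindent{\bf Paper organization.}
Section~\ref{sec:model} defines the game and derives an equation for the total input in equilibrium. Section~\ref{sec:dyn} proves that the types arrive on disjoint intervals. Section~\ref{sec:exist} deals with existence and Section~\ref{sec:multi} with multiplicity. Section~\ref{sec:concl} lists open problems, and the appendix contains a coupling argument.

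\section{Model and Preliminaries}\label{sec:model}

A single server admits customers during $[0,T]$, where $0<T<\infty$, and serves all of them in order of arrival. Ties are broken uniformly at random. The set of customer types is $\calC=\{1,\dots,n\}$. The numbers of customers of the different types are independent Poisson random variables with means $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$.

\begin{assumption}
A type $i$ customer believes that the service times of all customers are independent and exponential with rate $\mu_i$, where $0<\mu_1<\dots<\mu_n$.
\end{assumption}

The game of \cite[Section~3]{RS} is the case $n=2$.

An \emph{input} is a nondecreasing right-continuous function $\Lambda:[0,\infty)\to[0,\infty)$, with the convention $\Lambda(0-)=0$. Let $Q_\mu[\Lambda](t)$ be the number of customers at time $t$ in a queue with service rate $\mu$ and Poisson arrivals of cumulative intensity $\Lambda$. The expected number of departures by time $t$ is
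\begin{equation}\label{eq:D}
D_\mu[\Lambda](t):=\mu\int_0^t\P(Q_\mu[\Lambda](s)>0)\diff s=\Lambda(t)-\E Q_\mu[\Lambda](t).
\end{equation}
Potential service completions form a Poisson process of rate $\mu$. The event that there is an arrival but no potential completion in $[0,t]$ gives
\begin{equation}\label{eq:busy}
\P(Q_\mu[\Lambda](t)>0)\ge(1-e^{-\Lambda(t)})e^{-\mu t}.
\end{equation}

Suppose that type $i$ customers draw their arrival times independently from a cdf $F_i$ on $[0,T]$, with closed support $\sigma(F_i)$. The input is then $\Lambda=\sum_i\lambda_iF_i$, and we write $Q_i=Q_{\mu_i}[\Lambda]$. As in \cite{RS}, a type $i$ customer arriving at $t$ expects to wait $q_i(t)/\mu_i$, where
\[
q_i(t)=\frac{\Lambda(t-)+\Lambda(t)}{2}-D_{\mu_i}[\Lambda](t).
\]

\begin{definition}\label{def:NE}
Let $c_i=\inf_{t\in[0,T]}q_i(t)$. The profile $(F_i)_{i\in\calC}$ is a Nash equilibrium (symmetric within types) if $q_i(t)=c_i$ for $F_i$-almost every $t$, for each $i\in\calC$. We call $c=(c_1,\dots,c_n)$ its cost vector.
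\end{definition}

The definition in \cite{RS} asks for $q_i=c_i$ on the whole support. The two are equivalent, because we will see that in equilibrium $q_i$ is continuous on $(0,T]$ and nobody arrives just after time $0$.

The following comparison lemma is proved in Appendix~\ref{app}. Part (ii) is a quantitative version of Lemma~1 of \cite{RS}.

\begin{lemma}\label{lem:couple}
For all inputs $\Lambda,\tilde\Lambda$, rates $\mu<\tilde\mu$ and times $t\ge0$:
\begin{enumerate}
\item[(i)] $D_\mu[\Lambda](t)-D_\mu[\tilde\Lambda](t)\le\mu\int_0^t(\Lambda(s)-\tilde\Lambda(s))^+\diff s$. In particular, $D_\mu$ is monotone in the input.
\item[(ii)] $(1-e^{-\Lambda(0)})(e^{-\mu t}-e^{-\tilde\mu t})\le D_{\tilde\mu}[\Lambda](t)-D_\mu[\Lambda](t)\le(\tilde\mu-\mu)t$.
\end{enumerate}
\end{lemma}

We will describe equilibria through their costs. For $m\ge0$ and $c\in[0,m]^n$, consider the equation
\begin{equation}\label{eq:max}
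\Lambda(t)=\max\{m,L_1(t),\dots,L_n(t)\},\qquad L_i(t):=c_i+D_{\mu_i}[\Lambda](t).
\end{equation}
Here $m$ is the expected number of arrivals at the opening, and $L_i(t)$ is the cumulative input at which type $i$ expects a queue of length $c_i$.

\begin{lemma}\label{lem:max}
On $[0,\infty)$, and on each interval $[0,t]$, equation \eqref{eq:max} is solved by a unique input $\Lambda_{m,c}$. This input starts at $m$ and is $\mu_n$-Lipschitz. Furthermore:
\begin{enumerate}
\item[(i)] $\Lambda_{m,c}$ and the functions $L_i$ are continuous in $(m,c)$, uniformly on bounded time intervals.
\item[(ii)] If $\epsilon\ge0$, $\tilde m\ge m+\epsilon$ and $\tilde c_i\ge c_i+\epsilon$ for all $i$, then $\Lambda_{\tilde m,\tilde c}\ge\Lambda_{m,c}+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:max} maps inputs to $\mu_n$-Lipschitz inputs that start at $m$. By Lemma~\ref{lem:couple}(i) it is a contraction for the norm $\sup_te^{-2\mu_nt}|\Lambda(t)|$. This gives existence and uniqueness. For two solutions the same lemma gives
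\[
(\Lambda-\tilde\Lambda)^+(t)\le\omega+\mu_n\int_0^t(\Lambda-\tilde\Lambda)^+(s)\diff s,\qquad \omega:=\max\{0,\,m-\tilde m,\,\max_i(c_i-\tilde c_i)\}.
\]
Hence $\Lambda(t)-\tilde\Lambda(t)\le\omega e^{\mu_nt}$ by Gronwall's inequality. This yields (i), and (ii) for $\epsilon=0$. Substituting $D_{\mu_i}[\tilde\Lambda]\ge D_{\mu_i}[\Lambda]$ in \eqref{eq:max} yields (ii) for $\epsilon>0$.
\end{proof}

For $c\in[0,\infty)^n$ we write $m(c)=2\max_ic_i$ and $\Lambda_c=\Lambda_{m(c),c}$.

\begin{lemma}\label{lem:NE}
In an equilibrium with cost vector $c$ we have $m(c)>0$ and $\Lambda=\Lambda_c$ on $[0,T]$. Moreover, $q_i-c_i=\Lambda-L_i$ on $(0,T]$, and this function vanishes on $\sigma(F_i)\cap(0,T]$.
\end{lemma}
\begin{proof}
An atom of $F_i$ at $t>0$ would give $q_i(t-)<q_i(t)=c_i$, which is impossible. So $\Lambda$ is continuous on $[0,T]$, and on $(0,T]$ the function $q_i=\E Q_i=c_i+\Lambda-L_i$ is continuous. This proves the second statement.

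Let $m=\Lambda(0)$. If $m=0$ then $c_i=q_i(0)=0$. However, by \eqref{eq:busy}, $q_i(t)>0$ whenever $\Lambda(t)>0$, and this holds for $F_i$-almost every $t$. Hence $m>0$. We have $c_i\le q_i(0)=m/2$, with equality if $F_i(0)>0$, so $m=m(c)$.

Clearly $\Lambda\ge\max\{m,L_1,\dots,L_n\}$. If $\Lambda(t)>m$, let $s\in(0,t]$ be the first time at which $\Lambda$ equals $\Lambda(t)$. Then $s\in\sigma(F_i)$ for some $i$, so $\Lambda(t)=L_i(s)\le L_i(t)$. Thus \eqref{eq:max} holds on $[0,T]$.
\end{proof}

Let $c\ne0$ and $m=m(c)$. Each $L_i$ starts below $m$ and is strictly increasing by \eqref{eq:busy}. So there is a time $t_0\in(0,\infty]$ such that
\begin{equation}\label{eq:t0}
\Lambda_c=m>\max_iL_i\ \text{ on }[0,t_0),\qquad \Lambda_c=\max_iL_i>m\ \text{ on }(t_0,\infty).
\end{equation}

\section{Equilibrium dynamics}\label{sec:dyn}

We first study a queue that is kept in balance forever by a single type. We then apply the result to the game.

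\subsection*{Homogeneous beliefs}

\begin{lemma}\label{lem:rate}
Let $Q$ be the length of an $M_t/M/1$ queue with service rate $\mu$ and arrival rate
\[
\nu(t)=\mu\P(Q(t)>0),\qquad t\ge0.
\]
Assume that $c:=\E Q(0)>0$ and that $\E z^{Q(0)}<\infty$ for every $z>0$. Set
\[
r=\frac{\mu c}{1+c},\qquad \gamma=(\sqrt\mu-\sqrt r)^2.
\]
Then
\begin{enumerate}
\item[(i)] $\int_0^\infty|\nu(t)-r|\diff t\le\E[Q(0)(Q(0)+1)]$,
\item[(ii)] $\limsup_{t\to\infty}t^{-1}\log|\nu(t)-r|=-\gamma$.
\end{enumerate}
In particular, the function $\nu$ determines $r$ and $\gamma$, and hence also $\mu=(\sqrt r+\sqrt\gamma)^2$.
\end{lemma}
\begin{proof}
Since $\nu\le\mu$, the queue length $Q(t)$ is bounded by $Q(0)$ plus an independent Poisson$(\mu t)$ variable. So the power series below are entire in $z$ and can be differentiated termwise in $t$.

\emph{Step 1: a killed random walk.} Let $\rho=r/\mu=c/(1+c)$ and $W_k(t)=\E(Q(t)-k)^+$ for $k\ge-1$. For $k\ge0$ we have $\P(Q\ge k)=W_{k-1}-W_k$, and the forward equations give
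\begin{equation}\label{eq:W}
W_k'=\nu\P(Q\ge k)-\mu\P(Q\ge k+1)=\nu W_{k-1}+\mu W_{k+1}-(\nu+\mu)W_k.
\end{equation}
For $k=0$ this says that $W_0'=0$. Thus $W_0=c$ and $W_{-1}=c+1$ at all times. Define
\[
v_k=W_{k+1}-\rho W_k,\qquad k\ge-1.
\]
The choice of $\rho$ and \eqref{eq:W} give
\begin{equation}\label{eq:v}
v_{-1}=0,\qquad v_k'=\nu v_{k-1}+\mu v_{k+1}-(\nu+\mu)v_k\quad(k\ge0),
\end{equation}
and also
\begin{equation}\label{eq:v0}
\mu v_0=\mu(W_1-W_0)+\mu(1-\rho)c=r-\nu.
\end{equation}
Let $Z$ be a random walk on the integers that steps up at rate $\nu(t)$ and down at rate $\mu$. Let $\theta$ be its hitting time of $-1$, and let $\P_j$ refer to $Z(0)=j$. Then \eqref{eq:v} is the forward equation of $Z$ killed at $\theta$. It is a linear equation in $\ell^1$ with bounded coefficients, so its solution is unique and
\begin{equation}\label{eq:rep}
v_k(t)=\sum_{j\ge0}v_j(0)\,\P_j(Z(t)=k,\ \theta>t).
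\end{equation}
The function $\mu\P_j(Z(t)=0,\theta>t)$ is the density of $\theta$, so its integral is at most one. By \eqref{eq:v0} and \eqref{eq:rep},
\[
\int_0^\infty|\nu-r|\diff t\le\|v(0)\|_1\le2\sum_{k\ge0}W_k(0)=\E[Q(0)(Q(0)+1)].
\]
This proves (i). In particular, $\xi(t):=\int_0^t(\nu(s)-r)\diff s$ is bounded and has a finite limit $\xi(\infty)$.

\emph{Step 2: the upper bound.} Let $\psi(z)=(z-1)(r-\mu/z)$. Its minimum over $z>0$ is $-\gamma$, attained at $z=\sqrt{\mu/r}$. For $z>0$,
\[
\P_j(Z(t)=0)\le\E_jz^{Z(t)}=z^je^{\psi(z)t+(z-1)\xi(t)}.
\]
Taking $z=\sqrt{\mu/r}$ and using \eqref{eq:v0} and \eqref{eq:rep}, we get $|\nu(t)-r|=O(e^{-\gamma t})$.

\emph{Step 3: the lower bound.} Suppose that $|\nu(t)-r|=O(e^{-\gamma't})$ for some $\gamma'>\gamma$. Let $V(z,t)=\sum_{k\ge0}v_k(t)z^{k+1}$. By \eqref{eq:v} and \eqref{eq:v0},
\[
\partial_tV=\big(\psi(z)+(z-1)\xi'(t)\big)V+\xi'(t).
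\]
For $0<z<1$ we have $\psi(z)>0$, and $|V(z,t)|\le\|v(0)\|_1$ by \eqref{eq:rep}. Multiplying by the integrating factor and integrating over $[0,\infty)$ therefore gives
\begin{equation}\label{eq:transform}
V(z,0)=-\int_0^\infty e^{-\psi(z)t-(z-1)\xi(t)}\,\xi'(t)\diff t.
\end{equation}
The left-hand side is entire. The right-hand side is holomorphic on the open set $\{z\ne0:\operatorname{Re}\psi(z)>-\gamma'\}$, which contains $(0,\infty)$. Hence \eqref{eq:transform} holds for every $z>0$.

Take $z=1/\rho$, so that $\psi(z)=0$ and $z-1=1/c$. The left-hand side telescopes:
\[
V(1/\rho,0)=\sum_{k\ge0}\big(\rho^{-k-1}W_{k+1}(0)-\rho^{-k}W_k(0)\big)=-c,
\]
because $\rho^{-k}W_k(0)\to0$. The right-hand side equals
\[
-\int_0^\infty e^{-\xi(t)/c}\xi'(t)\diff t=-c+ce^{-\xi(\infty)/c}>-c.
\]
This contradiction proves (ii).
\end{proof}

\begin{remark}
The tail assumption cannot be dropped. If $Q(0)$ has the geometric distribution on $\{0,1,\dots\}$ with mean $c$, then $\nu\equiv r$, and this function is compatible with every $\mu>r$.
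\end{remark}

\subsection*{Heterogeneous beliefs game}

Lemma~\ref{lem:rate} concerns an infinite horizon, while the game ends at time $T$. The next lemma connects the two by analytic continuation.

\begin{lemma}\label{lem:ties}
Let $c\in[0,\infty)^n\setminus\{0\}$ and $\Lambda=\Lambda_c$. For $i\ne j$ there are only finitely many $t\in[0,T]$ such that $L_i(t)=L_j(t)=\Lambda(t)$.
\end{lemma}
\begin{proof}
Suppose not. Then such times accumulate at some $t^*$, from the left or from the right. By continuity $L_i(t^*)=L_j(t^*)=\Lambda(t^*)$, and so $t^*>0$. All asymptotic statements below refer to $t\to t^*$ from the side of accumulation.

\emph{Step 1: an analytic equation.} Let $p^k(t)\in\ell^1$ be the distribution of $Q_{\mu_k}[\Lambda](t)$. Define bounded operators on $\ell^1$ by
\[
(\mathsf Ap)_l=p_{l-1}\mathbf 1(l\ge1)-p_l,\qquad(\mathsf Bp)_l=p_{l+1}-p_l\mathbf 1(l\ge1),\qquad l\ge0.
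\]
As $\Lambda$ is Lipschitz, the forward equations read $(p^k)'=\Lambda'\mathsf Ap^k+\mu_k\mathsf Bp^k$ almost everywhere. We eliminate $\Lambda'$ by setting $u^k=e^{-\Lambda\mathsf A}p^k$. The state $x=(u^k,L_k)_{k\in\calC}$ lies in the Banach space $(\ell^1\times\mathbb R)^n$ and satisfies
\begin{equation}\label{eq:ode}
x'=\Psi(x,\Lambda),\qquad \Psi_k(x,\zeta):=\Big(\mu_ke^{-\zeta\mathsf A}\mathsf Be^{\zeta\mathsf A}u^k,\ \mu_k(1-e^{-\zeta}u^k_0)\Big).
\end{equation}
When $\Lambda=L_i$ this becomes the autonomous equation
\begin{equation}\label{eq:odei}
x'=\Psi(x,L_i).
\end{equation}
The map $\Psi$ extends holomorphically to the complexified space and is Lipschitz on bounded sets. Picard iteration in a complex disc shows that \eqref{eq:odei} has a unique two-sided local solution through every point, and that its solutions are analytic in $t$ (see \cite[Chapter~X]{D}).

\emph{Step 2: one-sided expansions.} Say that a function has an expansion of order $d$ if it equals a polynomial in $t$ plus $O(|t-t^*|^{d+1})$. Call it \emph{flat} if it is $O(|t-t^*|^d)$ for every $d$.

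The state $x$ has an expansion of order $0$. Suppose that it has one of order $d$. Then so does $\Lambda=\max\{m,L_1,\dots,L_n\}$, because the maximum of finitely many real polynomials equals one of them on a one-sided neighborhood of $t^*$. Hence $\Psi(x,\Lambda)$ has an expansion of order $d$, and integrating \eqref{eq:ode} shows that $x$ has one of order $d+1$. Thus $x$ and $\Lambda$ have expansions of all orders. A real function with a nonzero coefficient in its expansion cannot have zeros that accumulate at $t^*$. Therefore $\Lambda-L_i$ and $\Lambda-L_j$ are flat.

Let $\tilde x=(\tilde u^k,\tilde L_k)_{k\in\calC}$ be the solution of \eqref{eq:odei} with $\tilde x(t^*)=x(t^*)$. The function $x$ satisfies \eqref{eq:odei} up to the flat error $\Psi(x,\Lambda)-\Psi(x,L_i)$, so $x-\tilde x$ is flat by Gronwall's inequality. It follows that $\tilde L_i-\tilde L_j$ is flat. Being analytic, it vanishes on a two-sided neighborhood of $t^*$.

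\emph{Step 3: continuation to an infinite horizon.} Let $\hat\Lambda$ be the input that equals $\Lambda$ on $[0,t^*]$ and solves $\hat\Lambda=c_i+D_{\mu_i}[\hat\Lambda]$ on $[t^*,\infty)$. Since $L_i(t^*)=\Lambda(t^*)$, the contraction argument of Lemma~\ref{lem:max} shows that it exists and is Lipschitz. The state associated with $\hat\Lambda$ equals $x(t^*)$ at $t^*$ and solves \eqref{eq:odei} on $[t^*,\infty)$. It is therefore an analytic continuation of $\tilde x$, and $\hat\Lambda=\tilde L_i=\tilde L_j$ on the whole of $[t^*,\infty)$. Differentiating,
\[
\hat\Lambda'(t)=\mu_i\P(Q_{\mu_i}[\hat\Lambda](t)>0)=\mu_j\P(Q_{\mu_j}[\hat\Lambda](t)>0),\qquad t>t^*.
\]
At time $t^*$ both queue lengths have a positive mean and are bounded by a Poisson$(\Lambda(t^*))$ variable. So Lemma~\ref{lem:rate} applies to both queues, with the same arrival rate $\nu(t)=\hat\Lambda'(t^*+t)$. Hence $\mu_i=\mu_j$, a contradiction.
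\end{proof}

We can now state the main result. Part (i) is the dichotomy of \cite[Theorem~1]{RS} for $n$ types, and is proved in the same way. The improvement lies in parts (ii) and (iii).

\begin{theorem}\label{thm:main}
Let $(F_i)_{i\in\calC}$ be a Nash equilibrium with cost vector $c$.
\begin{enumerate}
\item[(i)] There is a type $k$ such that $F_i(0)=1$ for $i<k$, $F_k(0)>0$, and $F_i(0)=0$ for $i>k$. There are no atoms in $(0,T]$.
\item[(ii)] Either all customers arrive at time $0$, or there are finitely many times $0<t_0<t_1<\dots<t_J=T$ such that nobody arrives in $(0,t_0]$ and exactly one type arrives in each interval $(t_{l-1},t_l]$. If this type is $i$, then on $(t_{l-1},t_l)$ it has a positive analytic density $f_i$, and
\[
\lambda_if_i(t)=\mu_i\P(Q_i(t)>0),\qquad q_j(t)>c_j\ \text{ for all } j\ne i.
\]
\item[(iii)] No other equilibrium has the cost vector $c$.
\end{enumerate}
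\end{theorem}
\begin{proof}
By Lemma~\ref{lem:NE}, $\Lambda=\Lambda_c$ on $[0,T]$ and $m=\Lambda(0)>0$. In particular, there are no atoms in $(0,T]$. Let $k$ be the largest type with $F_k(0)>0$. For $i<k$ and $t>0$, Lemma~\ref{lem:couple}(ii) gives $q_i(t)>q_k(t)\ge c_k=m/2\ge c_i$. Hence $F_i(0)=1$, which proves (i).

Let $t_0$ be as in \eqref{eq:t0}. If $t_0\ge T$, everybody arrives at time $0$. Otherwise, cut $[t_0,T]$ at the times where two of the functions $L_i$ equal $\Lambda$. There are finitely many of these by Lemma~\ref{lem:ties}. Each resulting open interval is partitioned by the relatively closed sets $\{L_i=\Lambda\}$, so it is contained in one of them. On this interval $q_j-c_j=\Lambda-L_j>0$ for $j\ne i$. Thus only type $i$ arrives there, and $\lambda_if_i=\Lambda'=L_i'=\mu_i\P(Q_i>0)$. This is positive by \eqref{eq:busy}, and analytic because the state solves \eqref{eq:odei} on the interval. This proves (ii).

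By (ii), $\lambda_i\diff F_i=\mathbf 1(L_i=\Lambda_c)\diff\Lambda_c$ on $(0,T]$, and the rest of the mass of $F_i$ is at $0$. So $c$ determines the strategies, which proves (iii).
\end{proof}

\begin{remark}\label{rem:conj}
Conjecture~1 of \cite{RS} says that the two types never arrive simultaneously after the opening, and is written there as $\sigma(F_a)\cap\sigma(F_b)\cap(0,T]=\emptyset$. By Theorem~\ref{thm:main} this holds when the arrival set of each type is taken to be the union of its half-open intervals. With closed supports, the intersection is a finite set, consisting of the times at which one type hands over to the other. Such times do occur, for example in Theorem~\ref{thm:multi}(ii), so in that reading ``finite'' cannot be replaced by ``empty''.
\end{remark}

\section{Existence of equilibrium}\label{sec:exist}

For $c\in[0,\infty)^n$, the mass that \eqref{eq:max} assigns to type $i$ after the opening is
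\[
M_i(c)=M_i(c;T):=\int_{(0,T]}\mathbf 1(L_i=\Lambda_c)\diff\Lambda_c.
\]
Lemma~\ref{lem:ties} makes these masses continuous in $c$. Existence then reduces to a finite-dimensional fixed point problem.

\begin{lemma}\label{lem:mass}
\begin{enumerate}
\item[(i)] Each $M_i$ is continuous on $[0,\infty)^n$, and $m(c)+\sum_iM_i(c)=\Lambda_c(T)$.
\item[(ii)] Let $c\ne0$ and let $\alpha$ be a probability vector supported on the types with maximal $c_i$. If $\lambda_i=\alpha_im(c)+M_i(c)$ for all $i$, then $c$ is the cost vector of an equilibrium.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The identity follows from \eqref{eq:t0} and Lemma~\ref{lem:ties}. Continuity at $0$ follows from $M_i(c)\le\Lambda_c(T)$ and $\Lambda_0=0$. Let $c\ne0$. Except at finitely many times in $[0,T]$, exactly one term attains the maximum in \eqref{eq:max}. Remove open intervals of total length $\epsilon$ around these times. What remains is a finite union of compact intervals. By Lemma~\ref{lem:max}(i), on each of them the maximizing term is the same for all $\tilde c$ near $c$, and the increment of $\Lambda_{\tilde c}$ tends to that of $\Lambda_c$. The removed intervals carry mass at most $\mu_n\epsilon$. Hence $\limsup_{\tilde c\to c}|M_i(\tilde c)-M_i(c)|\le\mu_n\epsilon$ for every $\epsilon>0$.

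(ii) Define $\lambda_iF_i(t)=\alpha_im(c)+\int_{(0,t]}\mathbf 1(L_i=\Lambda_c)\diff\Lambda_c$. These are cdfs on $[0,T]$, and their input is $\Lambda_c$ by Lemma~\ref{lem:ties}. We have $q_i(0)=m(c)/2\ge c_i$, and $q_i=c_i+\Lambda_c-L_i\ge c_i$ on $(0,T]$. By construction $q_i=c_i$ holds $F_i$-almost everywhere.
\end{proof}

\begin{theorem}\label{thm:exist}
A Nash equilibrium exists for all values of the parameters. If some equilibrium has $F_n(0)>0$, then it is the only equilibrium.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the set of probability vectors on $\calC$, and put $\hat\lambda_i=\alpha_im(c)+M_i(c)$. Send $(c,\alpha)\in[0,\lambda]^n\times\mathcal S$ to the Euclidean projection onto this set of the point
\[
\big((c_i+\lambda_i-\hat\lambda_i)_{i\in\calC},\ \alpha+c\big).
\]
This map is continuous, so by Brouwer's theorem it has a fixed point $(c,\alpha)$. At the fixed point $\alpha$ maximizes $\alpha\cdot c$ over $\mathcal S$, so it is supported on the types with maximal $c_i$. Also, $\hat\lambda_i\le\lambda_i$ if $c_i>0$, and $\hat\lambda_i\ge\lambda_i$ if $c_i<\lambda$.

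If $\max_ic_i=\lambda$, summing $\hat\lambda_i\le\lambda_i$ over the maximizers gives $2\lambda=m(c)\le\lambda$, which is false. So $\hat\lambda_i\ge\lambda_i>0$ for all $i$, and in particular $c\ne0$. If some $c_i$ were zero, we would have $\alpha_i=0$ and $\Lambda_c-L_i=\E Q_{\mu_i}[\Lambda_c]>0$, giving $\hat\lambda_i=0$. Thus $c_i>0$ and $\hat\lambda_i=\lambda_i$ for all $i$, and Lemma~\ref{lem:mass}(ii) provides an equilibrium.

Now consider an equilibrium with $F_n(0)>0$ and opening mass $m$. By Theorem~\ref{thm:main}(i), $m>\lambda-\lambda_n$ and $c_i=m/2$ for all $i$. Let $\tilde m$ and $\tilde c$ belong to any equilibrium. If $\tilde m<m$, then $\tilde c_i<c_i$ for all $i$, and Lemma~\ref{lem:max}(ii) contradicts $\Lambda_{\tilde c}(T)=\lambda=\Lambda_c(T)$. So $\tilde m\ge m>\lambda-\lambda_n$, and the second equilibrium also has type $n$ customers at the opening. By symmetry $\tilde m=m$, so $\tilde c=c$, and Theorem~\ref{thm:main}(iii) applies.
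\end{proof}

\section{Multiple equilibria}\label{sec:multi}

In this section $n=2$. As in \cite{RS}, the pessimists are called type $a$ and the optimists type $b$. We take $\mu_b=1$ and choose $\mu_a$ below.

The idea is to find a profile in which all pessimists arrive at the opening, but are indifferent to arriving at some moment inside the optimists' interval. Reducing the opening mass by $h$ then creates room for a mass of pessimists of order at least $\sqrt h$ later on. The total mass of pessimists is therefore not monotone in their cost.

For $m>4$ let $\Gamma_m$ be the solution of
\[
\Gamma_m=\max\{m,\ 2+D_1[\Gamma_m]\},
\]
where $D_1$ is $D_\mu$ with $\mu=1$. This is the input when only optimists, with cost $2$, arrive after the opening. By \eqref{eq:D}, a type with cost zero does not affect \eqref{eq:max}, so $\Gamma_m=\Lambda_{m,(0,2)}$ for every $\mu_a$. A customer with belief $\mu$ who arrives at $t>0$ instead of at the opening has the extra cost
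\[
y(t;m,\mu):=\Gamma_m(t)-D_\mu[\Gamma_m](t)-m/2 .
\]
By Lemmas~\ref{lem:couple} and~\ref{lem:max}, this expression is jointly continuous in $t\ge0$, $m$ and $\mu$.

Let $N$ and $S$ be independent unit-rate Poisson processes. Under the constant input $m$, the queue with service rate $\mu$ is distributed as $(N(m)-S(\mu t))^+$. So $\Gamma_m$ stays at $m$ until the time $\tau_m$ defined by
\[
\E X_m=2,\qquad X_m:=(N(m)-S(\tau_m))^+,
\]
and $\tau_m$ is continuous in $m$. After $\tau_m$, Lemma~\ref{lem:rate}(i) applies with $r=2/3$ and gives
\begin{equation}\label{eq:lin}
\big|\Gamma_m(t)-m-\tfrac23(t-\tau_m)^+\big|\le R_m:=\E[X_m(X_m+1)]\le m^2+2m.
\end{equation}
Since $D_\mu[\Gamma_m](t)\le\mu t$, it follows that for $\mu\le1/2$,
\begin{equation}\label{eq:ylow}
y(t;m,\mu)\ge m/2-\mu\tau_m-R_m+\tfrac16(t-\tau_m)^+.
\end{equation}

\begin{lemma}\label{lem:touch}
There are $m^*>4$, $\mu_a\in(\frac13,\frac12)$, $\eta>0$ and $T_0<\infty$ such that
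\begin{enumerate}
\item[(i)] $y(t;m^*,\mu_a)\ge0$ for all $t\ge0$, with strict inequality for $t\le\tau_{m^*}$,
\item[(ii)] $\min_{t\le T_0}y(t;m^*-h,\mu_a)\le-\eta h$ for all sufficiently small $h>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first let $m\to\infty$. For fixed $x>0$, the variables $m^{-1/2}(N(m)-S(m+x\sqrt m))$ have bounded fourth moments and converge in distribution to $\sqrt2G-x$, where $G$ is standard normal. As $\E(\sqrt2G-x)^+>0$, we have $\tau_m>m+x\sqrt m$ for large $m$, and then $X_m\le(N(m)-S(m+x\sqrt m))^+$. Since $x$ is arbitrary,
\[
\tau_m-m\to\infty,\qquad \P(X_m>0)\to0,\qquad R_m=o(m).
\]
By Chernoff's bound $\E(N(m)-S((1+\epsilon)m))^+\to0$ for every $\epsilon>0$, so also $\tau_m/m\to1$. We draw three conclusions.
\begin{enumerate}
\item[(a)] For large $m$,
\[
y(\tau_m;m,\tfrac12)=\tfrac12(m-\tau_m)+\E(S(\tau_m/2)-N(m))^+<0,
\]
since the expectation tends to zero by Chernoff's bound.
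\item[(b)] For large $m$ and all $\mu\in[\frac13,\frac12]$, the right derivative of $y(\cdot\,;m,\mu)$ at $\tau_m$ is
\[
\P(X_m>0)-\mu\P(N(m)>S(\mu\tau_m))\le\P(X_m>0)-\tfrac13\P(N(m)>S(\tau_m/2))<0.
\]
\item[(c)] For each fixed $\mu<\frac12$, \eqref{eq:ylow} gives $y(\cdot\,;m,\mu)\ge0$ for all large $m$.
\end{enumerate}

Fix $m_1>4$ such that (a), (b), and (c) with $\mu=\frac13$, hold for all $m\ge m_1$. Consider the closed set
\[
\mathcal K=\big\{(m,\mu)\in[m_1,\infty)\times[\tfrac13,\tfrac12]:\ y(t;m,\mu)\ge0\text{ for all }t\ge0\big\}.
\]
By (a), all its points have $\mu<\frac12$. Let $\bar\mu=\max\{\mu:(m_1,\mu)\in\mathcal K\}$. By (c), $\mathcal K$ contains a point $(m',\mu')$ with $\mu'>\bar\mu$. Choose $\kappa>0$ so small that $\mu'-\kappa m'>\bar\mu-\kappa m_1$, and let $(m^*,\mu_a)$ maximize $\mu-\kappa m$ over $\mathcal K$. The maximum is attained and exceeds $\bar\mu-\kappa m_1$. Therefore $m^*>m_1$ and $\frac13\le\bar\mu<\mu_a<\frac12$.

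The function $y(\cdot\,;m^*,\mu_a)$ is nonnegative, so by (b) it is positive at $\tau_{m^*}$. It is decreasing before that time. This proves (i).

For small $h>0$, the point $(m^*-h,\mu_a-\kappa h/2)$ lies in $[m_1,\infty)\times[\frac13,\frac12]$, and its value of $\mu-\kappa m$ exceeds the maximum. So it is not in $\mathcal K$, and
\[
y(s_h;m^*-h,\mu_a-\kappa h/2)<0\quad\text{for some }s_h.
\]
By \eqref{eq:ylow}, $s_h\le T_0$ for some $T_0$ that does not depend on $h$. The bound $y(t;m,\mu)\ge(m-t)/2$ gives $s_h>4$. By Lemma~\ref{lem:couple}(ii), raising the service rate to $\mu_a$ lowers $y$ at $s_h$ by at least
\[
(1-e^{-4})e^{-\mu_as_h}\,\kappa hs_h/2\ge\kappa e^{-T_0}h.
\]
This proves (ii) with $\eta=\kappa e^{-T_0}$.
\end{proof}

From now on $m^*$, $\mu_a$, $\eta$ and $T_0$ are fixed as in Lemma~\ref{lem:touch}.

\begin{lemma}\label{lem:sqrt}
Let $h>0$ be sufficiently small, $m=m^*-h$ and $c=(m/2,2)$. Under $\Lambda_c$, the first arrivals after the opening are of type $b$, and $M_a(c;T_0+1)>h$.
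\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda_c$. By Lemma~\ref{lem:touch}(i) and continuity, $y(\cdot\,;m,\mu_a)>0$ on $[0,\tau_m]$ for small $h$. So $\Gamma_m$ solves \eqref{eq:max} on this interval, and $L_a(\tau_m)<m=L_b(\tau_m)$. This proves the first claim. Lemma~\ref{lem:touch}(ii) shows that $\tau_m<T_0$.

Let $g=L_a-L_b$, so that $\Lambda=L_b+g^+$ after $\tau_m$. All arrival and service rates are at most one, so the probability that either queue is busy is $1$-Lipschitz in $t$. Hence $g'$ is $2$-Lipschitz. Let $\delta$ be the Lebesgue measure of
\[
U=\{t\in[\tau_m,T_0+1]:g(t)>0\}.
\]
Suppose that $\delta<1$. As $g(\tau_m)<0$, each point of $U\cap[0,T_0]$ lies in an interval of length at most $\delta$ with $g=0$ at both ends. So $g\le\delta^2$ on $[\tau_m,T_0]$, and
\[
\Lambda\le\max\{m,\ 2+D_1[\Lambda]\}+\delta^2\quad\text{on }[0,T_0].
\]
Lemma~\ref{lem:couple}(i) and Gronwall's inequality give $\Lambda\le\Gamma_m+\delta^2e^{T_0}$ on $[0,T_0]$. Also $\Lambda\ge\Gamma_m$ by Lemma~\ref{lem:max}(ii), so $D_{\mu_a}[\Lambda]\ge D_{\mu_a}[\Gamma_m]$. Therefore
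\[
0\le\Lambda(t)-L_a(t)\le y(t;m,\mu_a)+\delta^2e^{T_0},\qquad t\le T_0,
\]
and Lemma~\ref{lem:touch}(ii) yields $\delta^2\ge\eta e^{-T_0}h$. For small $h$ this inequality also holds if $\delta\ge1$.

On $U$ we have $\Lambda=L_a$, and $L_a'\ge\mu_a(1-e^{-4})e^{-(T_0+1)}$ by \eqref{eq:busy}. So $M_a(c;T_0+1)$ is at least a fixed positive multiple of $\sqrt h$, which exceeds $h$ for small $h$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $n=2$ and $\mu_b=1$. There is a rate $\mu_a\in(\frac13,\frac12)$ such that the following hold for all sufficiently large $T$.
\begin{enumerate}
\item[(i)] There are $\lambda>0$ and a nonempty open interval $I\subset(0,\lambda)$ such that the game has at least three Nash equilibria whenever $\lambda_a\in I$ and $\lambda_b=\lambda-\lambda_a$.
\item[(ii)] For some $\lambda_a,\lambda_b>0$ there is a Nash equilibrium in which an arrival interval of type $a$ lies between two arrival intervals of type $b$.
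\end{enumerate}
\end{theorem}
\begin{proof}
Fix $h$ as in Lemma~\ref{lem:sqrt} with $m=m^*-h>4$, and let $T\ge T_0+1$.

(i) By Lemma~\ref{lem:mass}(i) there is $c'\in(2,m/2)$, not depending on $T$, such that
\begin{equation}\label{eq:excess}
M_a((m/2,c_b);T)\ge M_a((m/2,c_b);T_0+1)>h\qquad\text{for all }c_b\in[2,c'].
\end{equation}
By Lemma~\ref{lem:touch}(i), $\Lambda_{(m^*/2,2)}=\Gamma_{m^*}$. Put $\lambda=\Gamma_{m^*}(T)$, which is $\frac23T+O(1)$ by \eqref{eq:lin}. Lemmas~\ref{lem:max}(ii) and~\ref{lem:rate}(i) give in the same way
\[
\Lambda_{(m/2,c')}(T)\ge\Lambda_{m,(0,c')}(T)=\frac{c'}{1+c'}T+O(1).
\]
Hence $\Lambda_{(m/2,2)}(T)\le\lambda<\Lambda_{(m/2,c')}(T)$ for large $T$. By continuity, $\Lambda_{(m/2,\bar c)}(T)=\lambda$ for some $\bar c\in[2,c']$.

For $\beta\in(0,1]$, Lemma~\ref{lem:max} shows that $u\mapsto\Lambda_{(u,\beta u)}(T)$ is continuous and strictly increasing. It vanishes at $0$ and is at least $2u$. So it equals $\lambda$ at a unique point $u(\beta)\in(0,\lambda/2]$. The function $u(\cdot)$ is bounded and has a closed graph, so it is continuous. Define the continuous function
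\[
H(\beta)=2u(\beta)+M_a\big(u(\beta),\beta u(\beta)\big)\le\lambda.
\]
By Lemma~\ref{lem:mass} with $\alpha=(1,0)$, every solution of $H(\beta)=\lambda_a<\lambda$ gives an equilibrium for the populations $(\lambda_a,\lambda-\lambda_a)$. Its costs have ratio $c_b/c_a=\beta$, so different solutions give different equilibria. We evaluate $H$ at four increasing values of $\beta$.
\begin{itemize}
\item Let $0<\beta_1<\min\{2e^{-T},4/m^*\}$. The event that there is no potential service completion gives $\E Q_b(t)\ge2u(\beta_1)e^{-T}>\beta_1u(\beta_1)$ on $[0,T]$. So $M_b=0$ and $H(\beta_1)=\lambda$.
\item Let $\beta_2=4/m^*$. The cost vector is $(m^*/2,2)$ and the input equals $L_b$ after $\tau_{m^*}$. By Lemma~\ref{lem:ties}, $M_a=0$, so $H(\beta_2)=m^*$.
\item Let $\beta_3=2\bar c/m\in(\beta_2,1)$. The cost vector is $(m/2,\bar c)$, so $H(\beta_3)>m+h=m^*$ by \eqref{eq:excess}.
\item Let $\beta_4=1$. Then $L_a<L_b$ on $(0,T]$ by Lemma~\ref{lem:couple}(ii), so $M_a=0$. If $u(1)>m^*/2$, Lemma~\ref{lem:max}(ii) would give $\Lambda_{(u(1),u(1))}(T)>\Gamma_{m^*}(T)=\lambda$. Hence $H(\beta_4)\le m^*$.
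\end{itemize}
For every $\lambda_a\in I:=(m^*,H(\beta_3))$, the equation $H(\beta)=\lambda_a$ thus has a solution in each of $(\beta_1,\beta_2)$, $(\beta_2,\beta_3)$ and $(\beta_3,\beta_4)$.

(ii) Take $c=(m/2,2)$, $\lambda_a=m+M_a(c;T)$ and $\lambda_b=M_b(c;T)$. Lemma~\ref{lem:mass}(ii) gives an equilibrium with these costs. By Lemma~\ref{lem:sqrt}, its first interval belongs to type $b$ and a later one to type $a$. Finally, $\Lambda_c(T)\ge\Gamma_m(T)=\frac23T+O(1)$, while $L_a(T)\le(m+T)/2$. So for large $T$ the last interval belongs to type $b$.
\end{proof}

\begin{remark}
In a non-degenerate equilibrium of the fluid model, all pessimists precede all optimists \cite[Lemma~3]{RS}. Theorem~\ref{thm:multi}(ii) shows that this order can fail in the stochastic queue, although every customer expects a positive delay there.
\end{remark}

\section{Conclusion}\label{sec:concl}

With finitely many distinct exponential beliefs, an equilibrium exists, and in every equilibrium the customers who arrive after the opening separate by type into finitely many intervals. Neither uniqueness nor the order of arrival of the fluid model holds in general.

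Two questions remain open. First, our argument gives no explicit bound on the number of intervals. Two types may need three intervals, and we do not know whether some bound depends on $n$ alone. Second, Lemma~\ref{lem:rate} relies on exponential service times. Phase-type beliefs also lead to analytic forward equations, so the main obstacle to extending Theorem~\ref{thm:main}(ii) to them is to find a substitute for that lemma.

\appendix

\section{Proof of Lemma~\ref{lem:couple}}\label{app}

Let $N$ be a unit-rate Poisson process, and realize the arrival processes as $A(s)=N(\Lambda(s))$ and $\tilde A(s)=N(\tilde\Lambda(s))$. Let $s_1<\dots<s_K$ be the points in $[0,t]$ of an independent Poisson process of rate $\mu$. At each of these points a customer leaves if one is present. The number $\Delta_k$ of departures by time $s_k$ satisfies
\begin{equation}\label{eq:rec}
\Delta_0=0,\qquad\Delta_k=\min\{\Delta_{k-1}+1,\ A(s_k)\},
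\end{equation}
and $D_\mu[\Lambda](t)=\E\Delta_K$. Define $\tilde\Delta_k$ in the same way from $\tilde A$.

(i) Induction in \eqref{eq:rec} gives $\Delta_K-\tilde\Delta_K\le\sum_{k\le K}(A(s_k)-\tilde A(s_k))^+$. For fixed $s$ we have $\E(A(s)-\tilde A(s))^+=(\Lambda(s)-\tilde\Lambda(s))^+$. Taking expectations, first over $N$ and then over the points $s_k$, proves (i).

(ii) Construct the faster server by adding an independent Poisson process of rate $\tilde\mu-\mu$ to the points $s_k$. Inserting one point raises the departure count at that point by $0$ or $1$, and \eqref{eq:rec} keeps the difference in $\{0,1\}$ afterwards. So the number of departures does not decrease, and it increases by at most the number of added points. This gives the upper bound. It increases by at least one if $A(0)\ge1$, $K=0$ and some point is added in $[0,t]$. This event has probability $(1-e^{-\Lambda(0)})e^{-\mu t}(1-e^{-(\tilde\mu-\mu)t})$, which gives the lower bound. \qed

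\begin{thebibliography}{99}

\bibitem{BJ} A.~Bandyopadhyay and S.~Juneja. Game of arrivals at a two queue network with heterogeneous customer routes. arXiv:2310.18149, 2023.

\bibitem{BBR} H.~Bar-Gera, S.~D. Boyles and L.~Ravner. Departure time choice with parametric heterogeneity: equilibrium and instability. arXiv:2604.13831, 2026.

\bibitem{CJ} F.~Cao and P.-E. Jabin. From interacting agents to Boltzmann--Gibbs distribution of money. arXiv:2208.05629, 2022.

\bibitem{D} J.~Dieudonn\'e. \emph{Foundations of Modern Analysis}. Academic Press, 1960.

\bibitem{GH} A.~Glazer and R.~Hassin. ?/M/1: On the equilibrium distribution of customer arrivals. \emph{European Journal of Operational Research}, 13:146--150, 1983.

\bibitem{G} B.~T. Graham. Rate of relaxation for a mean-field zero-range process. \emph{Annals of Applied Probability}, 19:497--520, 2009.

\bibitem{HK} R.~Hassin and Y.~Kleiner. Equilibrium and optimal arrival patterns to a server with opening and closing times. \emph{IIE Transactions}, 43:164--175, 2011.

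\bibitem{HR} M.~Haviv and L.~Ravner. A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems}, 99:163--198, 2021.

\bibitem{JS} S.~Juneja and N.~Shimkin. The concert queueing game: strategic arrivals with waiting and tardiness costs. \emph{Queueing Systems}, 74:369--402, 2013.

\bibitem{RS} L.~Ravner and Y.~Sakuma. Strategic arrivals to a queue with service rate uncertainty. \emph{Queueing Systems}; arXiv:1908.08322. Statement numbers refer to the arXiv version.

\bibitem{R} E.~Reich. On the integrodifferential equation of Tak\'acs.~I. \emph{Annals of Mathematical Statistics}, 29:563--570, 1958.

\bibitem{Sh} J.~Shen. Robust non-Zenoness of piecewise analytic systems with applications to complementarity systems. In \emph{Proceedings of the 2010 American Control Conference}, 148--153, 2010.

\bibitem{S} H.~J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. \emph{Journal of Differential Equations}, 43:399--418, 1982.

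\end{thebibliography}

\end{document}
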